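# An Approximation Scheme and an LP Dichotomy for the Multiple Knapsack Problem with Assignment Restrictions and Comparable Capacities

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the multiple knapsack problem with assignment restrictions (MKAR), each item may enter only certain knapsacks, and the packed weight is to be maximized. The problem has a polynomial-time approximation scheme (PTAS) when nothing is restricted, and it is APX-hard in general. We ask which restrictions are responsible. We assume throughout that knapsacks able to hold a common item have capacities within a constant factor of each other.

To a bipartite graph of restrictions we associate certain bounded-degree graphs, its skeletons. A class of restrictions is *tame* if its skeletons are hyperfinite. We give one deterministic algorithm that is a PTAS on every tame class. Tame classes include nested, tree-hierarchical and inclusion-free restrictions, graphs of bounded rank-width, and graphs excluding a minor. Conversely, suppose a class is closed under deleting and duplicating vertices and is not tame. Then the configuration LP keeps a fixed integrality gap after any constant number of Sherali–Adams rounds. Tameness therefore characterizes the closed classes on which this hierarchy converges.

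*Keywords:* multiple knapsack, assignment restrictions, approximation schemes, LP hierarchies.

## 1 Introduction

An instance of MKAR has items $N=\{1,\dots,n\}$ with weights $w_j>0$ and knapsacks $M=\{1,\dots,m\}$ with capacities $c_i>0$. Each knapsack $i$ has a set $B_i\subseteq N$ of *admissible* items. A feasible assignment consists of sets $S_i$ such that:

(1) the sets $S_i$ are pairwise disjoint;

(2) $S_i\subseteq B_i$ for every $i$;

(3) $w(S_i)\le c_i$ for every $i$.

We seek the largest possible value of $\sum_i w(S_i)$, denoted $OPT$.

Dawande, Kalagnanam, Keskinocak, Ravi and Salman [DKK+98] introduced MKAR to model the matching of orders to inventory in the steel industry. They gave 1/2-approximation algorithms and asked for better ones. The ratio was later raised to $1-1/e$ [NBY06], [FGMS11] and then slightly beyond [FV06]. Without restrictions there is a PTAS [CKP00], [CK05].

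The restrictions in [DKK+98] come from attributes such as quality and size, so they are far from arbitrary. It is natural to ask which structure allows a PTAS. Density is not the answer: [DKK+98] shows NP-hardness at vanishing density.

The corresponding question for makespan scheduling has been treated class by class. There are schemes for nested and tree-hierarchical restrictions [EL11], for inclusion-free intervals [KKRS16], and for bounded rank-width [JMS17]. General intervals admit none unless P = NP [MJ19]. For Max-CSPs, Romero, Wrochna and Živný [RWZ19] showed that the Sherali–Adams hierarchy converges on a family of classes that includes the hyperfinite ones. We know of no comparable structural theory for MKAR. This paper gives one for instances with comparable capacities.

Section 1.1 contains the definitions and Section 1.2 summarizes the results. Lower bounds are in Section 2 and the algorithm is in Section 3. Section 4 treats concrete classes of restrictions, and Section 5 lists open problems. All proofs are in the Appendix.

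### 1.1 Preliminaries

Weights and capacities are rational. The *restriction graph* is the bipartite graph joining each knapsack $i$ to the items of $B_i$. Knapsack $i$ *can hold* item $j$ if $j\in B_i$ and $w_j\le c_i$. An instance has *capacity ratio* at most $R$ if any two knapsacks that can hold a common item have capacities within a factor $R$.

A class of restriction graphs is *closed* if it is closed under deleting and duplicating vertices. In other words, items and knapsacks may be removed or repeated.

**Definition 1.1** *A sequence $e_1,\dots,e_s$ of pairs of knapsacks is a* rigid matching *if there are items $j_1,\dots,j_s$, its* witnesses*, such that $j_a$ is admissible to both knapsacks of $e_a$ and to no knapsack of $e_b$ for $b>a$. A* $k$-skeleton *is a multigraph on a set of knapsacks whose edges can be partitioned into at most $k$ rigid matchings.*

The pairs of a rigid matching are necessarily disjoint, so a $k$-skeleton has maximum degree at most $k$. Subgraphs of $k$-skeletons are $k$-skeletons.

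**Definition 1.2** *A class $\mathcal G$ of restriction graphs is* tame *if for all $k$ and $\eta>0$ there is a $K$ with the following property. Every $k$-skeleton $\Gamma$ of a graph in $\mathcal G$ can be broken into components of at most $K$ vertices by deleting at most $\eta|V(\Gamma)|$ edges. Otherwise $\mathcal G$ is* wild.

That is, the $k$-skeletons of a tame class are hyperfinite for each $k$.

For $I\subseteq M$, let $P(I)$ be the convex hull of the incidence vectors of feasible assignments to the knapsacks of $I$. We use the relaxation

$$
LP_r:\qquad \max \sum_{i,j}w_jx_{ij}\quad\text{s.t.}\quad \sum_i x_{ij}\le1\ \ (j\in N),\qquad x|_I\in P(I)\ \ (|I|\le r).
$$

$LP_1$ is the configuration LP. Applying $r$ Sherali–Adams rounds [SA90] to the configuration LP, with one variable per knapsack and feasible set, gives a relaxation at least as strong as $LP_r$.

### 1.2 Summary of Results

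Fix a bound $R>1$ on the capacity ratio. On every tame class, we show that the integrality gap of $LP_r$ tends to 1 as $r$ grows, and that rounding gives a deterministic PTAS. The algorithm needs no decomposition of the restriction graph. On every closed wild class, we show that the gap stays bounded away from 1, for $LP_r$ and for the Sherali–Adams hierarchy. No closed class lies in between.

The theorem gives a PTAS for all the scheduling-type classes with schemes listed above, for intervals of bounded nesting depth, and for minor-free graphs. It continues to apply if each item excludes a constant number of further knapsacks. For restrictions defined by attributes we obtain a complexity dichotomy. Any number of exact-match attributes together with one threshold attribute admit a PTAS, while two threshold attributes make the problem APX-hard.

The main step is to replace items, wherever possible, by thinly spread mixtures of lighter items. Such mixtures can be rounded almost without loss. LP duality shows that the items which cannot be replaced interact only along skeletons.

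The results have three limitations. We prove nothing for unbounded capacity ratio. For a general wild class our lower bound concerns linear programs and is not an NP-hardness result. Finally, the exponent of the running time grows very quickly with $1/\varepsilon$.

## 2 Complexity

We first show that MKAR can simulate any formula laid out along a skeleton. A CNF formula is *$b$-placed* on a multigraph $\Gamma$ if:

- each variable and each clause is put at a vertex, with at most $b$ of them at any vertex; and
- each clause uses only variables at its own vertex or at neighboring vertices.

**Lemma 1** *For all $k,b$ and $\gamma>0$ there is $\gamma'>0$ such that the following holds for every fixed $R>1$. Suppose we are given a $k$-skeleton $\Gamma$ of $G$ without isolated vertices, its rigid matchings and witnesses, and a formula $b$-placed on $\Gamma$. In polynomial time we can build an instance whose capacities are all within a factor $R$, and whose restriction graph arises from $G$ by deleting and duplicating vertices. It has one knapsack for each literal and each clause, and it satisfies:*

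*(a) Every truth assignment determines a placement of all items in admissible knapsacks, in which only the knapsacks of violated clauses are overfull. The content of a knapsack depends only on the variables of its literal or clause. Over all truth assignments, each item is placed in at most two knapsacks.*

*(b) If every truth assignment violates at least $\gamma|V(\Gamma)|$ clauses, then $OPT\le(1-\gamma')w(N)$.*

The proof combines the graph-balancing gadget of [EKS14] with multi-digit weights, as in [MJ19]. One digit records the position of a pair in its rigid matching.

**Theorem 2** *For every $R>1$, MKAR is APX-hard even if all capacities are within a factor $R$, each knapsack has two numerical attributes, and each item only imposes an upper bound on one of them.*

For a general wild class we use locally satisfiable linear equations, following Grigoriev [Gri01] and Schoenebeck [Sch08]. Here the graph is prescribed and expands only weakly.

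**Lemma 3** *For all positive integers $k$ and $1/\eta$ there are $t$ and $\gamma>0$ such that the following holds for every integer $\rho\ge1$. Let $\Gamma$ be a nonempty multigraph of maximum degree at most $k$. Suppose every set $S$ of at most $16\rho/\eta$ vertices is left by at least $\eta|S|$ edges. Put $t$ Boolean variables on every edge. Then each vertex can be given a system of linear equations over $GF(2)$, in the variables of its edges, so that:*

*(a) Every assignment violates the systems of at least $\gamma|V(\Gamma)|$ vertices.*

*(b) For each set $F$ of at most $\rho$ edges there is a distribution $\mathcal D_F$ on assignments to the variables of $F$. These distributions are consistent under restriction, and $\mathcal D_F$ satisfies the system of every vertex whose edges all lie in $F$.*

**Theorem 4** *For every closed wild class there is $\gamma'>0$ with the following property. For all $r$ and $R>1$, some instance in the class has all capacities within a factor $R$ and satisfies $LP_r=w(N)$ and $OPT\le(1-\gamma')w(N)$. The same holds for $r$ Sherali–Adams rounds on the configuration LP.*

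## 3 Maximizing Assigned Weight under Tame Restrictions

**Theorem 5** *Let $\mathcal G$ be tame, and fix $R\ge1$ and $\varepsilon>0$. There are a constant $r$ and a deterministic polynomial-time algorithm with the following guarantee. On every instance with restriction graph in $\mathcal G$ and capacity ratio at most $R$, it finds a feasible assignment of weight at least $(1-\varepsilon)LP_r\ge(1-\varepsilon)OPT$.*

We prove the bound $(1-12\varepsilon)LP_r$ for integers $1/\varepsilon\ge12$. A shifting argument in the Appendix reduces the theorem to the case where all capacities lie in $[1/R,1]$, with a larger constant $R$. We assume this for the rest of the section, and we discard items heavier than 1.

Put $\delta=\varepsilon/R$. An item is *small* if $w_j\le\delta$ and *large* otherwise. The *size* $v_j$ of a small item is $w_j$. The size of a large item is $w_j$ rounded down to a power of $1+\varepsilon$. The small items form one *type*, and large items of equal size form a type. The number of types is bounded by a constant.

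An assignment is *semi-integral* if it is feasible except that small items may be assigned fractionally. We solve $LP_r$ with $P(I)$ enlarged to the convex hull of the semi-integral assignments to $I$. This is the convex hull of polynomially many explicit polytopes, one for each placement of large items, so the program has polynomial size.

Let $x$ be an optimal solution and let $V\ge LP_r$ be its value. For each $|I|\le r$ we also obtain a distribution on polynomially many semi-integral assignments with mean $x|_I$.

Knapsack $i$ is *idle* if $\sum_jw_jx_{ij}\le\varepsilon\delta$, and *busy* otherwise. With $\eta=\varepsilon^2\delta$, a loss of $\eta$ per busy knapsack totals at most $\varepsilon V$.

### 3.1 Substituting Items

For busy $i$ and $j\in B_i$, let $\mathrm{Sub}(i,j)$ be the set of items $h\in B_i$ that have the type of $j$ and satisfy $w_h\le w_j$. For $0<\theta\le1$, let $Q_\theta(i,j)$ be the set of vectors $q\ge0$ supported on $\mathrm{Sub}(i,j)$ with

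$$\sum_hv_hq_h=v_j,\qquad q_h\le\theta v_j\ \text{ for all }h.$$

A *$\theta$-plan* chooses, for each pair $(i,j)$ with $i$ busy and $x_{ij}>0$, a kept amount $y_{ij}\ge0$ and a replaced amount $z_{ij}\ge0$, with $y_{ij}+z_{ij}\le x_{ij}$. If $z_{ij}>0$, it also chooses $q^{ij}\in Q_\theta(i,j)$. Every item $h$ must satisfy

$$\sum_iy_{ih}+\sum_{i,j}z_{ij}q^{ij}_h\le x'_h:=\sum_{i\text{ busy}}x_{ih}.\tag{1}$$

The value of the plan is $\sum_{i,j}v_j\bigl(y_{ij}+(1+\varepsilon)z_{ij}\bigr)$, so replacement earns a small bonus.

Let $F(\theta)$ be the largest value of a $\theta$-plan. Computing it is a linear program in the variables $y$, $z$ and $z_{ij}q^{ij}$. The function $F$ is nondecreasing, and

$$V'\le F(\theta)\le(1+\varepsilon)V',\qquad\text{where } V'=\sum_hv_hx'_h\le V.\tag{2}$$

Given a coloring of the items that refines their types, let $\mathrm{Riv}(i,j)$ be the set of items of $\mathrm{Sub}(i,j)$ with the color of $j$. Put

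$$T_i=\{j\in B_i:\ v(\mathrm{Riv}(i,j))<1/\theta\}.$$

**Lemma 6** *Let $\theta'\le\theta$ satisfy $F(\theta)-F(\theta')\le\varepsilon^2V$, and let $(y,z,q)$ be an optimal $\theta'$-plan. In polynomial time we can find a coloring with at most $L=L(\varepsilon,R)$ colors, refining the types, such that*

$$\sum_i\sum_{j\notin T_i}v_jy_{ij}\le2\varepsilon V\qquad\text{and}\qquad v(T_i)\le D(\theta):=L/\theta\ \text{ for all busy } i.$$

The proof compares the primal solution for $\theta'$ with the dual solution for $\theta$. This lets the replaced items be spread far more thinly than the sparsity bound $D(\theta)$ would suggest.

### 3.2 Forming Blocks

The next lemma is the only place where tameness is used.

**Lemma 7** *There is $K=K(\theta)$, depending only on $\mathcal G,\varepsilon,R$ and $\theta$, such that the following holds in the setting of Lemma 6. In polynomial time we can partition the busy knapsacks into* blocks *of at most $K$ knapsacks and set some entries of $y$ to zero, so that:*

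- *$\sum v_jy_{ij}$ decreases by at most $4\varepsilon V$;*
- *$y_{ij}>0$ implies $j\in T_i$; and*
- *for each item $j$, all knapsacks with $y_{ij}>0$ lie in one block, the* owner *of $j$.*

### 3.3 LP Rounding

We now choose a semi-integral assignment for each block and treat its items as places that other items may fill. Sampled configurations are used in a similar way in [AGTW26].

A fractional assignment is *well-formed* if it satisfies three conditions.

- Each item is assigned to total extent at most 1.
- Each idle knapsack receives weight at most $\delta$, from items that it can hold.
- Each busy knapsack $i$ has a set $C_i\subseteq B_i$ of large items with $w(C_i)\le c_i$, and its content is divided into compartments. For each $j\in C_i$, one compartment contains items of $\mathrm{Sub}(i,j)$ to total extent at most 1. One more compartment contains admissible small items of weight at most $c_i-w(C_i)$.

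**Lemma 8** *If moreover $K(\theta)\le r$ and $\theta'\le\varepsilon^5/(K(\theta)D(\theta))$, then a well-formed assignment of weight at least $(1-10\varepsilon)V$ can be found in deterministic polynomial time.*

**Lemma 9** *A well-formed assignment can be rounded in polynomial time to a feasible assignment with at least $1-\varepsilon$ times its weight.*

Lemma 9 is an application of the rounding of Shmoys and Tardos [ST93].

Define constants by $\theta_0=1$ and $\theta_{s+1}=\varepsilon^5/(K(\theta_s)D(\theta_s))$, and let $r=\max_{s<1/\varepsilon}K(\theta_s)$.

**Algorithm Substitute-and-Round:**

(1) Solve the semi-integral version of $LP_r$.

(2) Find $s<1/\varepsilon$ with $F(\theta_s)-F(\theta_{s+1})\le\varepsilon^2V$. Put $\theta=\theta_s$ and $\theta'=\theta_{s+1}$.

(3) Compute an optimal $\theta'$-plan, the coloring of Lemma 6 and the blocks of Lemma 7.

(4) Build a well-formed assignment by Lemma 8 and round it by Lemma 9.

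Theorems 4 and 5 together give the dichotomy.

**Corollary 10** *Let $\mathcal G$ be closed and fix $R>1$. On instances in $\mathcal G$ with capacity ratio at most $R$, the integrality gap of $LP_r$ tends to 1 as $r\to\infty$ if and only if $\mathcal G$ is tame. The same is true of the Sherali–Adams hierarchy on the configuration LP.*

## 4 Classes of Restrictions

A graph has *rank-width* at most $p$ if its vertices are the leaves of a subcubic tree in which every edge defines a cut whose adjacency matrix has rank at most $p$ over $GF(2)$. Nested and tree-hierarchical restrictions have bounded rank-width [JMS17].

Under *interval restrictions* the knapsacks are linearly ordered, and each item is admissible to an interval of them. The *nesting depth* is the largest number of such intervals in a chain in which each extends beyond the previous one on both sides. Inclusion-free restrictions are those of depth 1.

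**Theorem 11** *For every fixed $p$ the following classes are tame, and hence admit a PTAS for bounded capacity ratio:*

*(a) graphs of rank-width at most $p$;*

*(b) interval restrictions of nesting depth at most $p$;*

*(c) graphs with no $K_p$ minor;*

*(d) graphs obtained from a tame class by deleting at most $p$ edges at each item.*

*The class of all interval restrictions is wild.*

The last statement follows from the monotone expanders of Bourgain and Yehudayoff [BY13].

**Corollary 12** *Fix a bound $R>1$ on the capacity ratio. Suppose an item is admissible to a knapsack exactly when some attributes match and each of $s$ further attributes of the knapsack meets an upper bound set by the item. Then MKAR has a PTAS if $s\le1$ and is APX-hard if $s\ge2$.*

General intervals become tractable once capacities may be exceeded slightly.

**Corollary 13** *Fix $R$ and $\varepsilon>0$. For interval restrictions with capacity ratio at most $R$, one can assign weight at least $(1-\varepsilon)OPT$ in polynomial time while loading each knapsack $i$ to at most $(1+\varepsilon)c_i$.*

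## 5 Conclusions

For comparable capacities, one combinatorial property decides whether the Sherali–Adams hierarchy converges for MKAR on a closed class. Whenever it does, there is a PTAS.

Three questions remain. The first is whether tameness suffices for arbitrary capacities. There one large knapsack can influence many small ones, so blocks of bounded size no longer suffice. The second is whether a wild closed class can have a PTAS by other methods. By Lemma 1, such a scheme would have to handle arbitrary formulas placed on graphs whose small sets expand. The third is to find the corresponding classification for the bicriteria problem of [DKK+98].

## 6 Appendix

**Proof of Lemma 1** For each literal and each clause, make a copy of the knapsack at which it is placed. Let $d=(k+1)b+1$. Join the copies by *links* as follows.

- The two literals of each variable are joined by a link of *load* $d$.
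- Each clause is joined to each of its literals by a link of load 1.
- One-ended links are added until every knapsack lies in exactly $d$ links.

Give each literal the *slack* $\sigma_i=d$, and each clause $C$ the slack $\sigma_i=|C|-1$.

Attach each link $f$ to an edge $e$ of $\Gamma$ such that every end of $f$ is a copy of an end of $e$. This is possible because $\Gamma$ has no isolated vertices. At most $4bd$ links are attached to one edge; number them. The *color* $\kappa(f)\in\{1,\dots,4bdk\}$ encodes this number and the rigid matching containing $e$. The *rank* $\rho(f)$ is the position of $e$ in that matching. Links of one color are disjoint and have distinct ranks.

Call $(d+1)^{\kappa(f)}$ the *code* of $f$, and let $\Lambda=(d+1)^{4bdk}$. Put $\Pi_1=d+1$, $\Pi_2=(d+1)^2(|E(\Gamma)|+1)$ and

$$a(f)=\Pi_3+\Pi_2(d+1)^{\kappa(f)}+\Pi_1\rho(f).$$

Each link $f$ gets a *light* item of weight $a(f)$. A two-ended link also gets a *heavy* item, whose weight is $a(f)$ plus the load. These items are copies of the witness of the edge to which $f$ is attached. Knapsack $i$ has capacity $\sigma_i+\sum_{f\ni i}a(f)$.

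Choose $\Pi_3$ to be a sufficiently large constant multiple of $\Pi_2$. Then all weights lie in $[\Pi_3,2\Pi_3]$, and all capacities lie in $[d\Pi_3,\min(Rd,d+1)\Pi_3)$.

For (a), give each knapsack one item from each of its links. The heavy item of a variable link goes to the false literal. The heavy item of a clause link goes to the literal if that literal is true, and to the clause otherwise. The stated properties follow at once.

For (b), take a feasible assignment that leaves $g$ items unassigned. Call a knapsack *regular* if it holds $d$ items whose codes have the same sum as the codes of its own links.

*Claim 1: At most $g(1+(d+1)\Lambda)$ knapsacks are irregular.*

There are exactly $d$ items per knapsack, and no knapsack holds more than $d$. So at most $g$ knapsacks hold fewer than $d$ items.

Define the deficit of a knapsack as its own code sum minus the code sum of its content. A knapsack with $d$ items has nonnegative deficit, since the rank and slack terms of its capacity total less than $\Pi_2$. Every other knapsack has deficit at least $-d\Lambda$. The deficits sum to the total code of the unassigned items, which is at most $g\Lambda$. Hence at most $g(d+1)\Lambda$ knapsacks with $d$ items have positive deficit.

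*Claim 2: A regular knapsack holds one item from each of its own links, and the loads of its heavy items total at most its slack.*

By uniqueness of base-$(d+1)$ expansions, it holds exactly one item in each color of its links. By rigidity, an admissible item of such a color has rank at least that of the knapsack's own link. A strictly larger rank would add at least $\Pi_1>\sigma_i$ and overfill the knapsack. This proves the claim.

Declare a variable true if the heavy item of its link lies in the knapsack of its negation. Suppose that a clause, and both literals of each of its variables, are regular. The clause holds the light item of some link, so the literal $\ell$ at the other end holds the heavy one. Then $\ell$ has no room for the heavy item of its variable link. That item therefore lies in the opposite literal, and $\ell$ is true.

Each irregular knapsack affects at most $2d$ clauses. Hence $\gamma|V(\Gamma)|\le2dg(1+(d+1)\Lambda)$. There are at most $2bd|V(\Gamma)|$ items, and their weights are within a factor 2. Part (b) follows. □

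**Proof of Theorem 2** By [Fei98] there is $\gamma_0>0$ for which the following is NP-hard. Given a 3-CNF formula in which each variable occurs five times, distinguish the case that it is satisfiable from the case that every assignment violates a $\gamma_0$ fraction of the clauses.

Number the clauses and the variables. For each occurrence of variable $u$ in clause $c$, create a knapsack with attributes $(c,u)$. Let $\Gamma$ join two occurrences that share a clause, and two that share a variable. Let $G$ have an item for each upper bound on either attribute.

Choose one edge from the triangle of each clause $c$, order these edges by $c$, and take as witness the item "first attribute at most $c$". This is a rigid matching. The variable edges are treated in the same way, so $\Gamma$ is a 13-skeleton.

Put a separate copy of the variable at each occurrence, and place each clause at one of its occurrences. Add two clauses expressing equality along each variable edge. Satisfiability is preserved. In the other case, every assignment violates at least $\gamma_0|V(\Gamma)|/15$ clauses. Now apply Lemma 1. □

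**Proof of Lemma 3** Write $\Gamma=(U,E)$. Put $K=16\rho/\eta$ and $\gamma=\eta/(16k)$, and let $t$ be a multiple of $8/\eta$ that is sufficiently large in terms of $k$ and $\eta$.

A vertex $i$ of degree $d_i\ge1$ receives $td_i/2+t\eta/4\le tk$ equations, with independent uniform coefficients and right-hand sides. There are $t|E|$ variables and $t|E|+t\eta|U|/4$ equations.

Fix an assignment and a set of at most $2\gamma|U|$ exempt vertices. All other equations hold with probability at most $2^{-t|E|-t\eta|U|/8}$. There are at most $2^{t|E|+|U|}$ such choices. So with probability at least $3/4$, every assignment violates the systems of more than $2\gamma|U|$ vertices.

A *combination* $u$ is a subset of the equations. Its *support* is the set of vertices from which it takes an equation. Let $\partial u$ be the sum of its left-hand sides, and let $|\partial u|$ be the number of edges on which $\partial u$ is nonzero. Call a connected set $S$ with $|S|\le K$ *bad* if some $u$ with support exactly $S$ has $|\partial u|<\eta|S|/8$.

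For fixed $u$ with support $S$, the form $\partial u$ is uniform on the variables of the edges meeting $S$. The number of these edges is at most $k|S|$ and at least $\frac12\sum_{i\in S}d_i+\eta|S|/2$. There are at most $2^{t\sum_{i\in S}d_i/2+t\eta|S|/4}$ choices of $u$, and at most $2^{k|S|}$ choices for the edges on which $\partial u$ is nonzero. Hence

$$\Pr[S\text{ is bad}]\le2^{(k-t\eta/8)|S|}.$$

A vertex lies in at most $(4k)^s$ connected sets of size $s$. For large $t$, it therefore lies in a bad set with probability at most $\gamma/2$. By Markov's inequality, with probability at least $1/2$ at most $\gamma|U|$ vertices lie in bad sets.

Fix an outcome in which both events occur, and delete the equations of all vertices in bad sets. Then (a) holds.

Different components of a support meet disjoint sets of edges. So every remaining combination with support of size $s\le K$ has $|\partial u|\ge\eta s/8$.

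For $|F|\le\rho$, let $\mathcal U_F$ be the set of combinations with support of size at most $K$ and with $\partial u$ zero outside $F$. Each of them has support of size at most $8\rho/\eta=K/2$. Hence $\mathcal U_F$ is a linear space, and $\partial$ is injective on it. The summed equations given by $\mathcal U_F$ are therefore consistent. Let $\mathcal D_F$ be uniform on their solutions.

For $F'\subseteq F$, the linear forms on $F'$ that are constant under $\mathcal D_F$ are exactly the forms $\partial u$ with $u\in\mathcal U_{F'}$. So $\mathcal D_F$ restricts to $\mathcal D_{F'}$. Finally, if all edges of a vertex lie in $F$, then each of its equations belongs to $\mathcal U_F$. □

**Proof of Theorem 4** Let $k$ and $\eta$ be values for which Definition 1.2 fails, with $1/\eta$ an integer. Put $\rho=k(r+2)$ and $K=16\rho/\eta$. Take a $k$-skeleton that cannot be broken into components of size at most $K$ by deleting $\eta$ edges per vertex.

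Repeatedly remove a set $S$ of at most $K$ vertices that has fewer than $\eta|S|$ edges to the remaining vertices. This process cannot remove all vertices. What remains is a $k$-skeleton $\Gamma$ to which Lemma 3 applies.

Place the variables of each edge at one of its ends. Write the system of each vertex as at most $2^{tk}$ clauses, placed at that vertex. Lemma 1 gives an instance in the class with $OPT\le(1-\gamma')w(N)$, where $\gamma'$ is independent of $r$ and $R$.

Let $I$ be a set of at most $r+2$ knapsacks, and let $F$ consist of the edges at the vertices where they are placed. By Lemma 1(a), $\mathcal D_F$ induces a distribution on feasible assignments to $I$. These distributions are consistent. Each item is used only by the ends of its link, and always by exactly one of them. The marginals therefore form a solution of $LP_r$ of value $w(N)$.

For the Sherali–Adams relaxation, give each monomial its expectation under these distributions. After dropping variables that are always zero, a constraint of the configuration LP involves at most two knapsacks. Multiplied by at most $r$ factors, it involves at most $r+2$ knapsacks, so it holds in expectation. □

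**Proof of Theorem 5** Suppose first that all capacities lie in $[1/R,1]$. The sequence $\theta_s$ is decreasing, so by (2) some $s<1/\varepsilon$ satisfies the condition of Step (2). Lemmas 6–9, proved below, then give weight at least $(1-11\varepsilon)LP_r$.

In general, assume without loss of generality that $R\ge2$. For an offset $o\in\{0,\dots,1/\varepsilon-1\}$, cut the capacity axis into half-open bands at the points $R^{o+h/\varepsilon}$, $h\in\mathbb Z$. Delete each item that can be held by knapsacks in two different bands.

Each item is deleted for at most one offset. So for some offset, an optimal solution of $LP_r$ loses at most an $\varepsilon$ fraction of its value. The bands now form independent instances, each with all capacities within a factor $R^{1/\varepsilon}$. Their graphs are induced subgraphs of the original, so their skeletons are skeletons of the original.

Solve each band by the first paragraph, and keep the best offset. The resulting weight is at least $(1-12\varepsilon)LP_r$. □

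**Proof of Lemma 6** Let $\pi_hv_h\ge0$ be optimal dual multipliers for the constraints (1) in the program defining $F(\theta)$. Put

$$g_{ij}=\max\Bigl\{0,\ 1-\pi_j,\ \max_{q\in Q_\theta(i,j)}\Bigl(1+\varepsilon-\frac1{v_j}\sum_h\pi_hv_hq_h\Bigr)\Bigr\},$$

where the last term is omitted if $Q_\theta(i,j)$ is empty. By strong duality,

$$F(\theta)=\sum_h\pi_hv_hx'_h+\sum_{i,j}v_jx_{ij}g_{ij}.$$

The given $\theta'$-plan is also a $\theta$-plan. Add to its value the slacks of (1), times the multipliers. This gives

$$F(\theta')\le F(\theta)-\sum_{i,j}v_jy_{ij}\,(g_{ij}-1+\pi_j).$$

The terms of the last sum are nonnegative, and the sum is at most $\varepsilon^2V$.

Color item $j$ by its type together with $\min\{\lfloor2\pi_j/\varepsilon\rfloor,\,4/\varepsilon\}$. We claim that $j\notin T_i$ implies $g_{ij}-1+\pi_j\ge\varepsilon/2$.

This is clear if $\pi_j\ge2$. Otherwise, let $q$ equal $v_j/v(\mathrm{Riv}(i,j))\le\theta v_j$ on $\mathrm{Riv}(i,j)$ and zero elsewhere. Then $q\in Q_\theta(i,j)$, and every $h$ in its support has $\pi_h<\pi_j+\varepsilon/2$. Thus $g_{ij}\ge1+\varepsilon/2-\pi_j$, as claimed. The first inequality of the lemma follows.

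For the second inequality, let $j$ be a heaviest item of some color in $T_i$. All items of that color in $T_i$ lie in $\mathrm{Riv}(i,j)$, which has size less than $1/\theta$. Sum over the colors. □

**Proof of Lemma 7** Write $D=D(\theta)$. Set $y_{ij}$ to zero if $j\notin T_i$ or $y_{ij}<\eta/D$. The first rule costs at most $2\varepsilon V$. The second costs at most $\eta$ per busy knapsack, hence at most $\varepsilon V$. Each item now has at most $d=D/\eta$ positive entries.

Define a multigraph $H$ on the busy knapsacks. For each item $j$ and each pair $\{i,i'\}$ with $y_{ij},y_{i'j}>0$, it has an edge with label $j$ and weight $v_j$. Weighted degrees are at most $\Delta=dD$, and each item labels at most $d^2$ edges.

Choose $\lambda\ge2/\eta$ such that $4\lambda\Delta e^{-\lambda\eta/8}\le1/5$. Put

$$k_0=\lceil8\lambda^2\Delta d^2/\theta\rceil,\qquad k=(2k_0+1)L.$$

Let $K$ be given by Definition 1.2 for the parameters $k$ and $1/8$.

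For a nonempty set $U$ of busy knapsacks, define a random multigraph $\Gamma$ on $U$. An edge of $H[U]$ of weight $v$ appears in $\Gamma$ with Poisson multiplicity of mean $\lambda v$, independently of the other edges.

*Claim 1: $\Gamma$ can be broken into components of at most $K$ vertices by deleting at most $|U|/4$ edges in expectation.*

Draw an arc from an edge $e$ of $\Gamma$ with label $j$ to another edge $e'$ if the label of $e'$ lies in $\mathrm{Riv}(i,j)$ for an end $i$ of $e$. Since $j\in T_i$ for both ends, the expected number of arcs is at most

$$\frac{\lambda\Delta|U|}{2}\cdot\frac{2\lambda d^2}{\theta}.$$

Delete the edges of out-degree greater than $k_0$. Their expected number is at most $|U|/8$.

A digraph of out-degree at most $k_0$ is $(2k_0+1)$-colorable. So the remaining edges split into $k$ groups, each containing no arc and having labels of a single color.

Order a group by nondecreasing weight of the labels. Suppose the label of an earlier edge were admissible to an end $i$ of a later edge with label $j$. Then it would lie in $\mathrm{Riv}(i,j)$, and the group would contain an arc. So each group is a rigid matching, and the remaining edges form a $k$-skeleton. By tameness, at most $|U|/8$ further deletions suffice.

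*Claim 2: $U$ has a nonempty subset $S$ with $|S|\le K$ such that the edges of $H$ between $S$ and $U\setminus S$ weigh at most $\eta|S|$.*

Suppose not. Call $S\subseteq U$ *poor* if $|S|\le K$, the graph $\Gamma[S]$ is connected, and fewer than $|S|$ edges of $\Gamma$ leave $S$.

For a fixed $S$ of size $s\le K$, the number of leaving edges is Poisson with mean at least $\lambda\eta s\ge2s$, and it is independent of $\Gamma[S]$. It is less than $s$ with probability at most $e^{-\lambda\eta s/8}$.

There are at most $4^s$ rooted plane trees on $s$ vertices. Each has at most $(\lambda\Delta)^{s-1}$ embeddings in $\Gamma$ with a given root, in expectation. So the expected number of connected $s$-sets containing a given vertex is at most $(4\lambda\Delta)^s$. A given vertex therefore lies in a poor set with probability at most $\sum_{s\ge1}5^{-s}=1/4$.

Consider the components produced in Claim 1. Each component $S$ that is not poor is left by at least $|S|$ edges, all of which were deleted. So the number of deleted edges is at least half the number of vertices that lie in no poor set. In expectation this is at least $3|U|/8$, contradicting Claim 1.

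To finish, start with $U$ equal to the set of all busy knapsacks. Repeatedly find a set as in Claim 2 by enumeration, make it a block, and remove it from $U$. The edges between blocks weigh at most $\eta$ per busy knapsack, hence at most $\varepsilon V$.

For each item $j$ that labels such an edge, set all $y_{ij}$ to zero. This costs at most $v_j$, which is the weight of that edge. The total loss is at most $4\varepsilon V$. □

**Proof of Lemma 8** Write $K=K(\theta)$, $D=D(\theta)$ and $a=1-\varepsilon$. For each block $P$ independently, sample a semi-integral assignment $(X_{ij})_{i\in P}$ with mean $x|_P$. For the pairs $(i,j)$ of the plan, put

$$Y_{ij}=X_{ij}\,y_{ij}/x_{ij},\qquad \xi_{ij}=X_{ij}\,z_{ij}/x_{ij}.$$

For each item $h$, let $Y_h=\sum_iY_{ih}$ and $y_h=\sum_iy_{ih}$. Only the owner of $h$ contributes to $Y_h$, so $Y_h\in[0,1]$. Define

$$W_h=\frac{1-aY_h}{1-ay_h},\qquad Z_h=\sum_{i\text{ idle}}x_{ih}+\sum_{i,j}\xi_{ij}q^{ij}_h.$$

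The variable $W_h$ lies in $[0,1/\varepsilon]$, has mean 1, and depends only on the owner of $h$. If $h$ has no owner, then $W_h=1$. By (1), the mean $\bar z_h$ of $Z_h$ satisfies $\bar z_h\le1-y_h$, and $\sum_hv_h\bar z_h\le V$.

For $z_{ij}>0$, let

$$\overline W_{ij}=\frac1{v_j}\sum_hv_hq_h^{ij}W_h.$$

This is a weighted average of the $W_h$.

Build a fractional assignment as follows.

- An idle knapsack $i$ receives $ax_{ih}W_h$ of each item $h$.
- For each pair $(i,j)$ of the plan, knapsack $i$ receives $aY_{ij}$ of item $j$.
- If moreover $z_{ij}>0$ and $|\overline W_{ij}-1|\le\varepsilon$, it also receives $a\xi_{ij}q_h^{ij}W_h$ of each item $h$.

An idle knapsack receives weight at most $\varepsilon\delta/\varepsilon=\delta$. What is assigned for the pair $(i,j)$ lies in $\mathrm{Sub}(i,j)$ and has total size at most $a(1+\varepsilon)v_jX_{ij}\le v_jX_{ij}$. Let $C_i$ be the set of large items with $X_{ij}=1$. Then all conditions of well-formedness hold, except that an item may be assigned to extent greater than 1.

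Since $a(1-y_h)=(1-ay_h)-\varepsilon$, the extent of item $h$ is at most

$$aY_h+aW_hZ_h\le1-\varepsilon W_h+aW_h(Z_h-\bar z_h)\le1+\frac{(Z_h-\bar z_h)^2}{4\varepsilon^2}.$$

The last step uses $W_h\le1/\varepsilon$ and the inequality $u-\varepsilon\le u^2/(4\varepsilon)$. Remove the excess of every item. The result is well-formed, and its total size, hence its weight, is at least

$$\Phi=a\sum_{i,j}v_jY_{ij}+a\sum_{i\text{ idle}}\sum_hv_hx_{ih}W_h+a^2\sum_{i,j}v_j\xi_{ij}\Bigl(1-\frac{(\overline W_{ij}-1)^2}{\varepsilon^2}\Bigr)-\sum_hv_h\frac{(Z_h-\bar z_h)^2}{4\varepsilon^2}.$$

*Claim 1: The last sum has expectation at most $\varepsilon V$.*

A block $P$ contributes at most $\sum_{i\in P}\sum_jX_{ij}\theta'v_j\le K\theta'$ to $Z_h$. The blocks are independent, so $\mathrm{Var}\,Z_h\le K\theta'\bar z_h$. The expectation is therefore at most $K\theta'V/(4\varepsilon^2)\le\varepsilon V$.

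*Claim 2: $\mathbb E[\xi_{ij}(\overline W_{ij}-1)^2]\le\varepsilon^3z_{ij}$.*

Let $\alpha_P$ be the total coefficient, in the average $\overline W_{ij}$, of the items owned by block $P$. These items lie in $\bigcup_{i'\in P}T_{i'}$, so their total size is at most $KD$. Hence $\alpha_P\le\theta'KD\le\varepsilon^5$. Also $\sum_P\alpha_P\le1$.

The difference $\overline W_{ij}-1$ is a sum of independent terms of mean zero, one for each block $P$, bounded in absolute value by $\alpha_P/\varepsilon$. Condition on the block containing $i$, which determines $\xi_{ij}$. The conditional second moment of $\overline W_{ij}-1$ is at most $\sum_P\alpha_P^2/\varepsilon^2\le\varepsilon^3$. This proves the claim.

By (2), the optimal plan had $\sum v_j(y_{ij}+z_{ij})\ge V'-\varepsilon V$. Lemma 7 reduced this sum by at most $4\varepsilon V$. Moreover, $V'+\sum_{i\text{ idle}}\sum_hv_hx_{ih}\ge(1-\varepsilon)V$. Combining these bounds with the two claims gives

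$$\mathbb E\,\Phi\ge a^3(1-6\varepsilon)V-\varepsilon V\ge(1-10\varepsilon)V.$$

When expanded, $\Phi$ is a sum of polynomially many terms, each depending on at most three blocks. Each block has polynomially many outcomes. The method of conditional expectations therefore finds an outcome with $\Phi\ge\mathbb E\,\Phi$ in polynomial time. □

**Proof of Lemma 9** Treat each compartment of a large item as one *slot*. For each compartment of small items, and for each idle knapsack, sort the content by nonincreasing weight and cut it into consecutive slots of extent 1. The last slot may be partial.

We now have a fractional matching between items and slots. Compute an integral matching in its support with at least the same weight.

In a sorted sequence of slots, the item matched to any slot after the first weighs at most the fractional weight of the preceding slot. So the items outside the first slot weigh at most the fractional weight of the whole sequence.

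A busy knapsack thus becomes feasible when its first small item is removed. An idle knapsack becomes feasible when everything outside its first slot is removed. In both cases the removed weight is at most $\delta$.

Remove these items only from overfull knapsacks. Such a knapsack holds weight greater than $1/R$, so it loses at most a fraction $\delta R=\varepsilon$ of its content. □

**Proof of Corollary 10** Combine Theorems 4 and 5. For the Sherali–Adams hierarchy, recall that $r$ rounds are at least as strong as $LP_r$. □

**Proof of Theorem 11** Let $\Gamma$ be a $k$-skeleton with $\nu$ vertices.

(a) Consider a cut of the rank decomposition and the pairs of a rigid matching that cross it. Take those pairs whose witness lies on a given side, and match each witness with the end of its pair on the other side. This gives a triangular submatrix of the cut with ones on the diagonal, so there are at most $p$ such pairs. Hence at most $2pk$ edges of $\Gamma$ cross any cut.

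Root the tree so that each node has at most two children, and let $K\ge2$. Repeatedly take a lowest node that has more than $K/2$ remaining vertices of $\Gamma$ below it. It has at most $K$ of them. Delete the edges crossing its cut, and remove these vertices. At most $4pk\nu/K$ edges are deleted in all.

(b) Suppose pairs $e_a$ and $e_b$ of a rigid matching, with $a<b$, both cross the gap between two consecutive knapsacks. The interval of $j_a$ spans the gap and avoids both ends of $e_b$. So the interval of $j_b$ extends beyond it on both sides. Hence at most $pk$ edges of $\Gamma$ cross any gap. Cutting after every $K$th vertex deletes at most $pk\nu/K$ edges.

(c) Replace each edge of $\Gamma$ by the path through its witness. These paths form a subgraph of the restriction graph with at most $(k+1)\nu$ vertices, and each vertex lies on at most $k$ paths.

We use the following consequence of the separator theorem [AST90], applied recurs. For each $\alpha>0$ there is a $K$ such that every $K_p$-minor-free graph can be broken into components of at most $K$ vertices by deleting at most an $\alpha$ fraction of its vertices (see [LT80] for the recursion). Apply this to the subgraph, and delete each edge of $\Gamma$ whose path is hit. At most $\alpha k(k+1)\nu$ edges are deleted.

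(d) Take a rigid matching of the new graph. Draw an arc from $e_a$ to $e_b$ if an edge between $j_a$ and an end of $e_b$ was deleted. Out-degrees are at most $p$, so the matching splits into $2p+1$ parts without arcs. Each part is rigid in the original graph. Thus $\Gamma$ is a $(2p+1)k$-skeleton of the original graph.

For the last statement we use [BY13], as stated in [DSW15, Theorem 1]. For some constant $d$ there is an infinite family of bipartite expanders with ordered sides, each of which is a union of $d$ order-preserving matchings.

List one side in order, followed by the other side in reverse order. Each matching becomes a family of nested pairs. Order it from the inside out, and take the interval spanned by each pair as its witness. This is a rigid matching, so the expanders are $d$-skeletons of interval restrictions. They have no separators of sublinear size [DSW15], so Definition 1.2 fails. □

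**Proof of Corollary 12** For $s\le1$, sort the knapsacks first by the exact-match attributes and then by the threshold attribute. The admissible sets become intervals, and any two that meet have the same first knapsack. Apply Theorem 11(b) and Theorem 5. For $s\ge2$, apply Theorem 2. □

**Proof of Corollary 13** Drop the condition $w_h\le w_j$ from the definition of $\mathrm{Sub}(i,j)$, and hence from $\mathrm{Riv}(i,j)$. Lemmas 6 and 8 hold with the same proofs.

In Claim 1 of the proof of Lemma 7, the label of an edge is now admissible to no end of any other edge in its group. Suppose two edges of a group crossed the same gap. The label of the edge whose left end is leftmost would be admissible to the left end of the other, which is impossible. So at most $k$ edges cross any gap, and the claim holds with $K=8k$.

The compartment of a large item $j$ now contains items of weight at most $(1+\varepsilon)w_j$. Lemma 9 therefore holds with capacities $(1+\varepsilon)c_i$. The shifting step is unchanged, and rescaling $\varepsilon$ completes the proof. □
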